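# ASYMPTOTICALLY EFFICIENT INEXACT RESTORATION FOR STOCHASTIC PROBLEMS WITH THE ŁOJASIEWICZ PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a method of Inexact Restoration type for minimizing an expectation over a closed convex set. It requires no problem constants and no assumption on the deterioration caused by restoration. We assume that the objective has a locally Lipschitz gradient, that the gradient noise has finite variance and is locally ½-Hölder in mean square, and that the generated points are bounded. If the Łojasiewicz inequality holds, with any unknown exponent, then almost surely the iterates converge and the whole run costs $1+o(1)$ times one gradient evaluation with the current sample. Moreover, the true optimality residual is at most the sampling error, up to a lower-order term. The problem may be nonconvex, and the limit may be degenerate or nonisolated. We deduce Gaussian and iterated logarithm bounds, whose constants are optimal for unconstrained problems with additive Gaussian noise. All the results are asymptotic.

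## 1. Introduction

This paper deals with the problem

$$\text{Minimize } f(x)=\mathbb E\,g(x,\xi)\ \text{ subject to } x\in\Omega, \tag{1}$$

in which $\Omega\subseteq\mathbb R^n$ is a nonempty closed convex set. Information comes from an unbiased estimate $G(x,\xi)$ of $\nabla f(x)$, usually a gradient or subgradient of $g(\cdot,\xi)$. One *evaluation* is the computation of $G(x,\xi)$ for one pair $(x,\xi)$. Optimality is measured by

$$\pi(x)=\operatorname{dist}\big(0,\nabla f(x)+\mathcal N_\Omega(x)\big),$$

which is an upper bound for $\|P_\Omega(x-\nabla f(x))-x\|$. Estimating $\nabla f$ at a single point with $N$ sample elements takes $N$ evaluations and leaves an error of order $N^{-1/2}$. We ask whether a whole minimization can be carried out with that same cost and that same error.

Birgin, Krejić, and Martínez [6] treated inexactness of the sample average $f_N$ as infeasibility, and controlled $N$ by Inexact Restoration (IR). Their main results, Theorems 3.1 and 3.2, say that the inexactness measures and the squared norms of the search directions are summable. They assume bounded iterates, uniformly Lipschitz sampled gradients, and a bound on the increase of $f_N$ during restoration which, as they point out, cannot be enforced in practice. The conclusions concern the sampled functions and give no bound on the work. In their experiments, however, the total effort is sometimes that of a few evaluations of the final $f_N$. Iteration and evaluation bounds for IR methods were obtained later in [4, 7, 20].

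For general nonconvex expectations with mean-square Lipschitz gradient estimates, the optimal worst-case cost of an $\varepsilon$-stationary point is of order $\varepsilon^{-3}$ [1, 12]. With smooth sample functions, Ha, Shashaani, and Pasupathy [16] state an almost sure bound of order $\varepsilon^{-2}$ for the first visit to such a point, up to a random constant and a slowly varying factor. Under Łojasiewicz inequalities, convergence of the iterates and almost sure rates are proved in [3, 22, 24]. Optimal orders for function values, under global or local gradient domination, are given in [13, 19]. These works do not identify an optimal leading constant.

Optimal constants are known at nondegenerate solutions. This is the setting of Polyak–Juditsky averaging [21], streaming SVRG [15], ROOT-SGD [18], and the constrained results [9, 11]. Dereich and Kassing [10] allow a manifold of minimizers that is nondegenerate in the normal directions.

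Our main contribution is to obtain the exact constant with no nondegeneracy condition. Let $\hat x_T$ be the iterate available after $T$ evaluations, and let $\Sigma(x)$ be the covariance of $G(x,\xi)$. Under Assumptions A1–A3 below (regularity, bounded points, and the Łojasiewicz inequality), $\hat x_T$ converges almost surely to a stationary point $x^*$, and

$$\liminf_{T\to\infty}\mathbb P\big(\sqrt T\,\pi(\hat x_T)<s\big)\ \ge\ \mathbb P\big(\|\Sigma(x^*)^{1/2}Z\|<s\big)\quad\text{for all } s>0, \tag{2}$$

$$\limsup_{T\to\infty}\sqrt{\frac{T}{2\log\log T}}\ \pi(\hat x_T)\ \le\ \sqrt{\lambda_{\max}(\Sigma(x^*))}\quad\text{almost surely}. \tag{3}$$

The right-hand sides are those obeyed by the error of an average of $T$ gradient estimates taken at $x^*$ itself. To our knowledge, such bounds were not available for arbitrary degenerate stationary points. The sample functions need not be differentiable. Without the Łojasiewicz inequality, the true residuals are still summable.

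Several ingredients are borrowed. Updating a gradient estimate by sampled differences along normalized steps comes from [12], and carrying a running average along the iterates comes from [18]. The dyadic arrangement of the differences is used in [2]. The median of means goes back to Nemirovski and Yudin; see [17]. The step that replaces nondegeneracy is inequality (11), a proximal counterpart of the usual descent inequality for biased gradients. It passes the sampling error to the true residual with coefficient one.

Section 2 describes the algorithm, and Section 3 contains the convergence theory. Section 4 proves (2) and (3) and their optimality. Section 5 closes the paper.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $P_\Omega$ is the projection onto $\Omega$, and $\mathcal N_\Omega(x)$ is the normal cone. A point is stationary if $\pi(x)=0$. The function $\pi$ is lower semicontinuous on $\Omega$. We write $\zeta(x,\xi)=G(x,\xi)-\nabla f(x)$. The vector $Z$ is standard normal and independent of everything else, and $\Rightarrow$ denotes convergence in distribution.

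## 2. Inexact Restoration algorithm

The method uses two independent sequences of independent copies of $\xi$: the *main sample* $\xi^1,\xi^2,\dots$ and an *auxiliary sample*. Each element of the main sample is evaluated only once.

Given $k$ vectors, associate with each one the smallest closed ball centered at it that contains more than $k/2$ of them. Their *median* is the first vector whose ball has the least radius. For $z,z'\in\Omega$ and a positive integer $b$, the vector $D_k(z,z',b)$ is computed as follows. Take $k$ groups of $b$ unused auxiliary elements, average $G(z,\cdot)-G(z',\cdot)$ over each group, and return the median of the $k$ averages. This takes $2kb$ evaluations.

For $i\ge1$, let $b(i)$ be the largest power of $2$ that divides $i$. The size $N_k$ of the main sample at iteration $k$ determines the parameters

$$\eta_k=N_k^{-1/2},\quad \delta_k=\frac{\eta_k}{k^2},\quad t_k=\frac{\delta_k^2}{k^2},\quad \mu_k=k^{14}\eta_k,\quad m_k=\Big\lceil \frac{N_k}{k^4}\Big\rceil. \tag{4}$$

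**Algorithm 2.1.** Let $x_1\in\Omega$ and an integer $N_1\ge1$ be given. Set $N_0=0$, $w_1=0$, and $k\leftarrow1$.

**Step 1 (Restoration Phase).** If $k\ge2$, choose an integer $N_k$, as a measurable function of the data already observed, such that

$$(1+k^{-2/3})N_{k-1}\le N_k\le(1+k^{-1/3})N_{k-1}+1. \tag{5}$$

Compute

$$v_0=\frac1{N_k}\Big(N_{k-1}w_k+\sum_{j=N_{k-1}+1}^{N_k}G(x_k,\xi^j)\Big).$$

**Step 2 (Optimization Phase).** Set $z_0=x_k$ and $i\leftarrow0$.

*Step 2.1.* Define the center $u_i=z_{m_k\lfloor i/m_k\rfloor}$, and compute

$$q_i=v_i+\mu_k(z_i-u_i),\qquad d_i=P_\Omega(z_i-q_i)-z_i.$$

*Step 2.2.* If $\|d_i\|\le2\delta_k$, set $x_{k+1}=z_i+d_i$ and go to Step 3 (*regular exit*). Otherwise, if $i=N_k^2$, set $x_{k+1}=z_i$ and go to Step 3.

*Step 2.3.* Set $z_{i+1}=z_i+t_kd_i/\|d_i\|$ and then $i\leftarrow i+1$. Compute

$$v_i=v_{i-b(i)}+D_k\big(z_i,z_{i-b(i)},b(i)\big),$$

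and go to Step 2.1.

**Step 3 (Updating the gradient estimate).** Set $I_k=i$ and $w_{k+1}=v_i+D_k(x_{k+1},z_i,m_k)$. Set $k\leftarrow k+1$ and go to Step 1.

**Remark.** Every iteration is finite. All points belong to $\Omega$, because $t_k\le\delta_k<\|d_i\|$ at Step 2.3. The Optimization Phase works on $f$ plus an unknown linear function, whose slope is the error of $v_0$. The proximal term plays the part of the sufficient decrease condition (8) of [6], with a coefficient that tends to zero. Unlike the method of [6], ours never reduces the main sample and uses no merit function.

We denote by $W_k$ the total number of evaluations, main and auxiliary, in iterations $1,\dots,k$. If $k$ is the largest index with $W_k\le T$, we put $\hat x_T=x_{k+1}$ and $N(T)=N_k$.

By (5), $\log N_k$ lies between fixed positive multiples of $k^{1/3}$ and $k^{2/3}$ for large $k$. In particular,

$$\log N_k=o(k),\qquad N_{k+1}/N_k\to1,\qquad k^p\eta_k\to0\ \text{ for every } p. \tag{6}$$

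Also, by (4),

$$(m_k-1)t_k<k^{-10}\le m_kt_k. \tag{7}$$

## 3. Convergence theory

We use three assumptions. The first is in force throughout.

**Assumption A1.** *The function $f$ is continuously differentiable on an open set containing $\Omega$, $G$ is jointly measurable, and $\mathbb E\,\zeta(x,\xi)=0$ on $\Omega$. There is a nondecreasing function $c\ge1$ such that, for all $x,y\in\Omega$ of norm at most $r$,*

$$\|\nabla f(x)-\nabla f(y)\|\le c(r)\|x-y\|,\qquad \mathbb E\|\zeta(x,\xi)\|^2\le c(r),$$

$$\mathbb E\|\zeta(x,\xi)-\zeta(y,\xi)\|^2\le c(r)\|x-y\|.$$

**Assumption A2.** *With probability one, the points $x_k$ and $z_i$ generated in all the iterations lie in a bounded set, which may depend on the run.*

**Assumption A3.** *For every stationary point $\bar x$ there are $C,a>0$ such that $|f(x)-f(\bar x)|\le C\pi(x)^{1+a}$ for all $x\in\Omega$ near $\bar x$.*

The last bound in A1 has $\|x-y\|$ to the first power, so $G$ may be discontinuous. For example, A1 holds for $g(x,\xi)=\max\{0,\beta-\gamma^Tx\}$ with $\xi=(\beta,\gamma)$, if $\mathbb E|\beta|+\mathbb E\|\gamma\|^3<\infty$ and $\beta$ has a uniformly bounded conditional density given $\gamma$.

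Assumption A2 holds if $\Omega$ is bounded. Another sufficient condition is given after Lemma 3.3.

Assumption A3 is the Łojasiewicz inequality. By [8, Theorem 3.1], this inequality holds at the critical points of any subanalytic function that has a closed domain and is continuous on it. Hence A3 holds if $f$ is analytic or semialgebraic and $\Omega$ is semialgebraic. The following Sard-type argument shows that A3 is also generic in the absence of such structure.

**Lemma 3.1.** *For Lebesgue-almost every $\theta\in\mathbb R^n$, the function $f_\theta(x)=f(x)+\theta^Tx$ satisfies Assumption A3.*

*Proof.* The normal map $\Psi(w)=\nabla f(P_\Omega(w))+w-P_\Omega(w)$ is locally Lipschitz. By Rademacher's theorem and the area formula, for almost every $\theta$ it has a nonsingular derivative at every solution of $\Psi(w)=-\theta$. Fix such a $\theta$, and let $\pi_\theta$ be the residual of $f_\theta$. If $\bar x$ is stationary for $f_\theta$, then $\bar w=\bar x-\nabla f_\theta(\bar x)$ is one of these solutions.

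For $x\in\Omega$, take $\nu\in\mathcal N_\Omega(x)$ with $\|\nabla f_\theta(x)+\nu\|=\pi_\theta(x)$, and put $w=x+\nu$. Then $\|\Psi(w)-\Psi(\bar w)\|=\pi_\theta(x)$. If $\|x-\bar x\|$ and $\pi_\theta(x)$ are small, $w$ is close to $\bar w$, so that $\|x-\bar x\|\le\|w-\bar w\|=O(\pi_\theta(x))$. Moreover,

$$\nabla f_\theta(\bar x)^T(x-\bar x)\ge0,\qquad \nabla f_\theta(x)^T(x-\bar x)\le\pi_\theta(x)\|x-\bar x\|.$$

The Lipschitz continuity of the gradient now gives $|f_\theta(x)-f_\theta(\bar x)|=O(\pi_\theta(x)^2)$. This bound is trivial at nearby points where $\pi_\theta(x)$ is bounded away from zero. □

Let $L$ be the supremum of $c(\|z\|)$ over the generated points $z$. Under A2 it is almost surely finite. From now on, "for large $k$" means from an index that may depend on the run.

Let $X_j$ be the iterate at which $\xi^j$ is evaluated. Let $\mathcal F_j$ be generated by $\xi^1,\dots,\xi^j$ and the whole auxiliary sample. Then $X_j$ is $\mathcal F_{j-1}$-measurable. With $v_0$ taken from iteration $k$, define

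$$S_N=\sum_{j=1}^N\zeta(X_j,\xi^j),\qquad E_k=v_0-\nabla f(x_k).$$

The next lemma shows that the gradient error is almost constant during an Optimization Phase, and that it is essentially the error of the main sample.

**Lemma 3.2.** *Suppose that $L<\infty$ almost surely. Then, almost surely, for large $k$ and $0\le i\le I_k$,*

$$\|v_i-\nabla f(z_i)-E_k\|\le\delta_k/2,\qquad \|E_k\|\le k\eta_k/2. \tag{8}$$

*Moreover, $E_k=S_{N_k}/N_k+o(\eta_k)$ almost surely.*

*Proof.* Suppose that more than $k/2$ of $k$ vectors are within distance $\rho$ of a point. The ball associated with any of these has radius at most $2\rho$. The ball of the median therefore has radius at most $2\rho$, and it contains one of them. So the median is within $3\rho$ of the point.

Consider a call $D_k(z,z',b)$, condition on the data observed before it, and put

$$\sigma^2=c(\max\{\|z\|,\|z'\|\})\,\|z-z'\|/b.$$

By A1, each group average is farther than $2\sigma$ from $\nabla f(z)-\nabla f(z')$ with probability at most $1/4$. By Hoeffding's inequality, the error of the call exceeds $6\sigma$ with probability at most $e^{-k/8}$. Iteration $k$ makes at most $N_k^2+1\le\exp(O(k^{2/3}))$ calls, and this bound is deterministic. By the Borel–Cantelli lemma, only finitely many calls have error greater than $6\sigma$.

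The calls at Step 2.3 satisfy $\|z-z'\|\le bt_k$. For large $k$ so does the call at Step 3, since $2\delta_k\le m_kt_k$ by (6) and (7). Thus each error is at most $6\sqrt{Lt_k}=6\sqrt L\,\delta_k/k$.

Passing from $i$ to $i-b(i)$ deletes one nonzero binary digit. Hence $v_i-v_0$ and $w_{k+1}-v_0$ are sums of at most $H_k=2+2\log_2N_k$ calls, whose exact values telescope. Since $H_k=o(k)$, we obtain the first inequality in (8). For the same reason,

$$r_k=w_{k+1}-\nabla f(x_{k+1})-E_k$$

satisfies $\|r_k\|\le\delta_k/2$ for large $k$.

Step 1 gives $N_kE_k=N_{k-1}(E_{k-1}+r_{k-1})+S_{N_k}-S_{N_{k-1}}$ for $k\ge2$, and $N_1E_1=S_{N_1}$. Therefore $N_kE_k=S_{N_k}+\sum_{l<k}N_lr_l$, and

$$\sqrt{N_k}\,\Big\|E_k-\frac{S_{N_k}}{N_k}\Big\|\le\sum_{l<k}\sqrt{\frac{N_l}{N_k}}\ \sqrt{N_l}\,\|r_l\|.$$

Since $\sqrt{N_l}\,\|r_l\|\le l^{-2}$ for large $l$, the right-hand side tends to zero by dominated convergence.

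Finally, for each integer $M$, the partial sums of

$$\sum_j\frac{\zeta(X_j,\xi^j)\,\mathbf 1\{c(\|X_j\|)\le M\}}{\sqrt j\,\log(j+1)}$$

form a martingale that is bounded in mean square, so they converge almost surely. Taking $M\ge L$ and using Kronecker's lemma, we get $S_N=o(\sqrt N\log N)$. With (6), this proves the second inequality in (8). □

Define $J_k=\lfloor I_k/m_k\rfloor$, the number of changes of center in iteration $k$, and

$$h_k=k^{-10}\delta_k=k^{-12}\eta_k.$$

**Lemma 3.3.** *Suppose that $L<\infty$ almost surely. Then, almost surely, for large $k$ we have $f(z_i)\le f(x_k)+h_k/4$ for all $i\le I_k$, and*

$$f(x_{k+1})\le f(x_k)-(2J_k-1)h_k/4. \tag{9}$$

*If, in addition, the exit is regular, then $p_k=E_k+\mu_k(x_{k+1}-u_{I_k})$ satisfies*

$$\operatorname{dist}\big(-p_k,\nabla f(x_{k+1})+\mathcal N_\Omega(x_{k+1})\big)\le7L\delta_k, \tag{10}$$

$$\|p_k\|^2\le\|E_k\|^2+2\mu_k\big(f(u_{I_k})-f(x_{k+1})+5L\delta_k^2\big). \tag{11}$$

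*Proof.* By Lemma 3.2 and (6), we may assume (8), $\mu_k\le1$, $Lt_k\le\delta_k/2$, and $5L\delta_k^2\le h_k/8$. For a center $u$, define

$$Q_u(z)=f(z)+\frac1{2\mu_k}\|E_k+\mu_k(z-u)\|^2.$$

Then $Q_u\ge f$, and $Q_u(u)\le f(u)+h_k/8$ by (8). The gradient of $Q_u$ is $2L$-Lipschitz on the segments between generated points. By (8) again, $\|q_i-\nabla Q_{u_i}(z_i)\|\le\delta_k/2$.

The definition of the projection gives

$$-q_i-d_i\in\mathcal N_\Omega(z_i+d_i),\qquad q_i^Td_i\le-\|d_i\|^2. \tag{12}$$

At Step 2.3 we have $\|d_i\|>2\delta_k$. So, with $u=u_i$,

$$Q_u(z_{i+1})-Q_u(z_i)\le-t_k\|d_i\|+t_k\delta_k/2+Lt_k^2\le-t_k\delta_k.$$

If $z$ is reached after $j\le m_k$ steps with center $u$, it follows that

$$f(z)\le Q_u(z)\le Q_u(u)-jt_k\delta_k\le f(u)+h_k/8-jt_k\delta_k. \tag{13}$$

By (7), $m_kt_k\delta_k\ge h_k$. Hence $f$ decreases by at least $h_k/2$ from one center to the next. This proves the bound on $f(z_i)$, and also (9) when the exit is not regular.

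Suppose now that the exit is regular, and write $i=I_k$ and $u=u_i$. Since $\|d_i\|\le2\delta_k$, (12) and (13) give

$$Q_u(x_{k+1})\le Q_u(z_i)+\delta_k^2+4L\delta_k^2\le Q_u(u)+5L\delta_k^2.$$

Multiplying by $2\mu_k$ yields (11). The same inequality gives $f(x_{k+1})\le f(u)+h_k/4$, and hence (9).

Finally, $\nabla Q_u(x_{k+1})=\nabla f(x_{k+1})+p_k$. By (12), the distance in (10) is at most

$$\|\nabla Q_u(x_{k+1})-q_i-d_i\|\le4L\delta_k+\delta_k/2+2\delta_k\le7L\delta_k.\qquad\square$$

If the function $c$ in A1 is constant, Lemma 3.3 applies without A2. Since $\sum h_k<\infty$, it shows that $f$ is bounded above on the generated points. Thus *A2 holds whenever $c$ is constant and $f$ has bounded sublevel sets in $\Omega$.*

The first theorem is the counterpart of Theorems 3.1 and 3.2 of [6]. It concerns the true objective and does not use A3.

**Theorem 3.1.** *Under A1 and A2, almost surely, the exit is regular for large $k$, the sequence $\{f(x_k)\}$ converges, and*

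$$\pi(x_{k+1})\le2k^4\eta_k\ \text{ for large }k,\qquad W_k=O(k^{10}N_k^{3/2}). \tag{14}$$

*In particular, $\sum\eta_k$ and $\sum\pi(x_k)$ converge, and every limit point of $\{x_k\}$ is stationary.*

*Proof.* By A2, $f(x_k)$ is bounded below. Since $\sum h_k<\infty$, (9) implies that $f(x_k)$ converges and that $\sum(J_k+1)h_k<\infty$. For large $k$ we have $m_k\le2N_k/k^4$, so

$$I_k<(J_k+1)m_k=o(k^8N_k^{3/2}).$$

By (6), $I_k<N_k^2$ for large $k$, and the exit is regular. By (7),

$$\|x_{k+1}-u_{I_k}\|\le k^{-10}+2\delta_k. \tag{15}$$

Together with (8) and (10), this gives $\pi(x_{k+1})\le k\eta_k/2+k^4\eta_k+9L\delta_k\le2k^4\eta_k$ for large $k$.

Each power of $2$ contributes at most $I_k$ to $\sum_{i\le I_k}b(i)$, so this sum is at most $(H_k-1)I_k$. For large $k$ we have $4H_k\le k$, and the number of auxiliary evaluations in iteration $k$ is then at most

$$2k\big((H_k-1)I_k+m_k\big)\le2kH_k(J_k+1)m_k\le(J_k+1)N_k/k^2. \tag{16}$$

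The last quantity equals $(J_k+1)h_k\,k^{10}N_k^{3/2}$. Summing gives the bound on $W_k$. The final assertions follow from (6) and the lower semicontinuity of $\pi$. □

Since $k=O(\log^3N_k)$, (14) says that $\pi(\hat x_T)=O(T^{-1/3})$ up to a power of $\log T$. Under A3 the auxiliary work becomes negligible and the factor $k^4$ disappears. This is our main result.

**Theorem 3.2.** *Under A1–A3, the following statements hold almost surely.*

(a) *$\|x_{k+1}-x_k\|\le2k^{-10}$ for large $k$. Hence $\sum\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to a stationary point $x^*$.*

(b) *$W_k/N_k\to1$, and $N(T)/T\to1$.*

(c) *$\pi(x_{k+1})\le\|S_{N_k}\|/N_k+o(N_k^{-1/2})$.*

*Proof.* Let $f^*=\lim f(x_k)$. The limit points of $\{x_k\}$ form a compact set of stationary points on which $f=f^*$. Cover it by finitely many of the neighborhoods in A3. Since $\pi(x_k)\to0$, there are $C,a>0$ such that $|f(x_k)-f^*|\le C\pi(x_k)^{1+a}$ for large $k$. By (14) and (6),

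$$|f(x_k)-f(x_{k+1})|=O\big((k^4\eta_k)^{1+a}\big)=o(k^{-14}\eta_k). \tag{17}$$

If $J_k\ge1$, then (9) gives a decrease of at least $k^{-12}\eta_k/4$. This contradicts (17) for large $k$. So $J_k=0$ and $u_{I_k}=x_k$ for large $k$, and (15) proves (a).

By (16), there is a finite $C'$ such that

$$0\le\frac{W_k}{N_k}-1\le\frac{C'}{N_k}+\sum_{l\le k}\frac{N_l}{N_k}\,\frac1{l^2}.$$

The right-hand side tends to zero by dominated convergence. If $W_k\le T<W_{k+1}$, then $N_k/W_{k+1}\le N(T)/T\le1$. Since $N_{k+1}/N_k\to1$, this proves (b).

By (17), $\mu_k|f(x_k)-f(x_{k+1})|=o(\eta_k^2)$. Also $\mu_k\delta_k^2=o(\eta_k^2)$. Therefore (11) gives $\|p_k\|\le\|E_k\|+o(\eta_k)$. Now (c) follows from (10) and Lemma 3.2. □

## 4. Limit laws and optimality

### 4.1. The leading constant

Theorem 3.2 reduces the study of the residual to that of $S_N$. Second moments suffice for this purpose.

**Theorem 4.1.** *Under A1–A3, the bounds (2) and (3) hold.*

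*Proof of (2).* Fix $l$, and put $S_{T,l}=\sum_{j=l}^T\zeta(X_l,\xi^j)$. Given $\mathcal F_{l-1}$, the terms are independent and identically distributed. Hence $S_{T,l}/\sqrt T\Rightarrow\Sigma(X_l)^{1/2}Z$.

For $j\ge l$, multiply $\zeta(X_j,\xi^j)-\zeta(X_l,\xi^j)$ by the indicator of the $\mathcal F_{j-1}$-measurable event

$$\{c(\|X_j\|)\le M,\ c(\|X_l\|)\le M,\ \|X_j-X_l\|\le\rho\}.$$

This produces martingale differences with second moments at most $M\rho$. Thus, for $s>0$,

$$\limsup_{T\to\infty}\mathbb P\big(\|S_T-S_{T,l}\|>s\sqrt T\big)\le\frac{4M\rho}{s^2}+\mathbb P(L>M)+\mathbb P\Big(\sup_{j\ge l}\|X_j-X_l\|>\rho\Big).$$

The right-hand side tends to zero if we let $l\to\infty$, then $\rho\to0$, and then $M\to\infty$. By A1, $\Sigma$ is continuous, so $\Sigma(X_l)\to\Sigma(x^*)$ almost surely. The approximation theorem for weak convergence [5, Theorem 3.2] gives

$$S_T/\sqrt T\Rightarrow\Sigma(x^*)^{1/2}Z.$$

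Apply Kolmogorov's maximal inequality to the terms $\zeta(X_j,\xi^j)\mathbf 1\{c(\|X_j\|)\le M\}$ with $(1-\rho)T<j\le T$. We get

$$\mathbb P\big(\|S_T-S_{N(T)}\|>s\sqrt T\big)\le\frac{4M(\rho T+1)}{s^2T}+\mathbb P(L>M)+\mathbb P\big(N(T)<(1-\rho)T\big).$$

By Theorem 3.2(b), it follows that

$$S_{N(T)}/N(T)=S_T/T+o_{\mathbb P}(T^{-1/2}). \tag{18}$$

Theorem 3.2(c) and the portmanteau theorem now give (2).

*Proof of (3).* We use the truncation of Hartman and Wintner. Put

$$\ell_j=\log\log\max\{j,16\},\qquad \alpha_j=\sqrt{j/\ell_j},\qquad \beta_j=\sqrt{j\ell_j}.$$

For a given run, the function

$$B(\xi)=\|\zeta(x_1,\xi)\|+\sum_k\|\zeta(x_{k+1},\xi)-\zeta(x_k,\xi)\|$$

dominates every $\|\zeta(X_j,\xi)\|$. It is square integrable with respect to the law $P$ of $\xi$. This follows from A1 and Minkowski's inequality, because $\sum\|x_{k+1}-x_k\|^{1/2}<\infty$ by Theorem 3.2(a).

Fix a unit vector $v$ and $\epsilon>0$. Write $v^T\zeta(X_j,\xi^j)=U_j+V_j$, where $U_j$ equals the left-hand side if its modulus is at most $\epsilon\alpha_j$, and is zero otherwise. Since $\sum_{j\le m}1/\beta_j=O(\alpha_m)$, almost surely

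$$\sum_j\frac{\mathbb E[\,|V_j|\mid\mathcal F_{j-1}]}{\beta_j}\le\int B\sum_{j:\,\epsilon\alpha_j<B}\frac1{\beta_j}\,dP\le\frac{C}{\epsilon}\int B^2\,dP<\infty.$$

Hence $\sum|V_j|/\beta_j<\infty$ almost surely as well. By Kronecker's lemma,

$$v^TS_N=M_N+o(\beta_N),\qquad M_N=\sum_{j\le N}\big(U_j-\mathbb E[U_j\mid\mathcal F_{j-1}]\big).$$

The predictable variation satisfies $\langle M\rangle_N\le(\lambda^*+o(1))N$, where $\lambda^*=\lambda_{\max}(\Sigma(x^*))$.

Freedman's inequality [14] says that a martingale starting at zero, with increments bounded by $R$, reaches a level $x>0$ while its predictable variation is at most $y$ with probability at most $\exp(-x^2/(2y+2Rx))$. Up to time $K$ we may take $R=2\epsilon\alpha_K$. So

$$\mathbb P\Big(\max_{N\le K}M_N\ge s\beta_K,\ \langle M\rangle_K\le\sigma^2K\Big)\le\exp\Big(-\frac{s^2\ell_K}{2\sigma^2+4\epsilon s}\Big).$$

If $s^2>2\sigma^2+4\epsilon s$, these bounds are summable along $K=\lceil(1+\epsilon)^i\rceil$. Then $\limsup v^TS_N/\beta_N\le s\sqrt{1+\epsilon}$ almost surely on $\{\lambda^*<\sigma^2\}$.

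Letting $s,\sigma,\epsilon$ range over the positive rationals gives $\limsup v^TS_N/\beta_N\le\sqrt{2\lambda^*}$. Finite nets of the unit sphere give the same bound for $\|S_N\|/\beta_N$. Parts (b) and (c) of Theorem 3.2 complete the proof. □

### 4.2. Isolated solutions

Suppose that a stationary point $\bar x$ satisfies, for some $C,b>0$,

$$\|x-\bar x\|\le C\pi(x)^b\quad\text{for all } x\in\Omega\text{ near }\bar x. \tag{19}$$

If $f$ and $\Omega$ are semialgebraic, (19) holds at every isolated stationary point. Indeed, the minimum of $\pi$ over the points of $\Omega$ at distance $r$ from $\bar x$ is then positive and semialgebraic for small $r>0$, so it is bounded below by a power of $r$.

Write $G_T(x)=\frac1T\sum_{j\le T}G(x,\xi^j)$. This is $\nabla f_T(x)$ when $G=\nabla_x g$.

**Corollary 4.1.** *Assume A1–A3 and (19), and suppose that $\mathbb P(x^*=\bar x)>0$. Conditionally on $x^*=\bar x$, the following statements hold.*

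(a) *If $\bar x$ is interior to $\Omega$, then $\sqrt T\,\nabla f(\hat x_T)\Rightarrow\Sigma(\bar x)^{1/2}Z$. If, in addition, $\nabla f$ has a nonsingular derivative $H$ at $\bar x$, then $\sqrt T(\hat x_T-\bar x)\Rightarrow H^{-1}\Sigma(\bar x)^{1/2}Z$.*

(b) *If $G(\cdot,\xi)$ is Lipschitz on a fixed neighborhood of $\bar x$ in $\Omega$, with a square integrable constant, then*

$$\|P_\Omega(\hat x_T-G_T(\hat x_T))-\hat x_T\|=o_{\mathbb P}(T^{-1/2}).$$

*Proof.* On the event $x^*=\bar x$, (19), (14), and (6) give $k^{14}\|x_{k+1}-x_k\|\to0$. Hence $p_k=E_k+o(\eta_k)$.

For $\rho\le1$, the martingale differences $(\zeta(X_j,\xi^j)-\zeta(\bar x,\xi^j))\mathbf 1\{\|X_j-\bar x\|\le\rho\}$ have second moments at most $c(\|\bar x\|+1)\rho$. On our event the indicators are eventually equal to one. Since $\rho$ is arbitrary, on that event

$$S_T/T=G_T(\bar x)-\nabla f(\bar x)+o_{\mathbb P}(T^{-1/2}).$$

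By (10), Lemma 3.2, and (18),

$$\operatorname{dist}\big(0,\ \nabla f(\hat x_T)+G_T(\bar x)-\nabla f(\bar x)+\mathcal N_\Omega(\hat x_T)\big)=o_{\mathbb P}(T^{-1/2}). \tag{20}$$

The central limit theorem for independent identically distributed vectors remains valid after conditioning on an event of positive probability [23]. In (a) the normal cone is eventually $\{0\}$, so (20) gives the first limit. The second follows from $\nabla f(x)=H(x-\bar x)+o(\|x-\bar x\|)$.

In (b), the process $\sqrt T(G_T-\nabla f)$ is asymptotically equicontinuous near $\bar x$. This holds because a class of functions that is Lipschitz in a bounded Euclidean parameter, with a square integrable constant, is Donsker [25, Example 19.7]. We may therefore replace $G_T(\bar x)-\nabla f(\bar x)$ by $G_T(\hat x_T)-\nabla f(\hat x_T)$ in (20). The resulting distance bounds the projected gradient in (b). □

Part (b) concerns the stopping criterion (27) of [6]. For the price of one evaluation of $\nabla f_T$, the method meets that criterion, with probability tending to one, at a tolerance of smaller order than $T^{-1/2}$.

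Part (a) contains the Polyak–Juditsky covariance as a special case, but it also covers singular problems. For $f(x)=x^4/4$ on $[-1,1]$, it gives $T^{1/6}\hat x_T\Rightarrow(\Sigma(0)^{1/2}Z)^{1/3}$.

### 4.3. Optimality of the constants

Let $\Omega=\mathbb R^n$, and let $f$ have a Lipschitz gradient and satisfy $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Consider

$$g(x,\xi)=f(x)+\xi^Tx,$$

where $\xi$ is Gaussian with unknown mean $\theta$ and positive definite covariance $\Sigma$. The objective is $f_\theta$, and the residual is $\pi_\theta(x)=\|\nabla f(x)+\theta\|$.

Assumptions A1 and A2 hold for every $\theta$. Assumption A3 holds for almost every $\theta$ by Lemma 3.1, and for every $\theta$ if $f$ is analytic or semialgebraic. For these $\theta$, Algorithm 2.1 satisfies (2) and (3) with $\Sigma(x^*)=\Sigma$.

Any method that makes $T$ evaluations sees at most $T$ copies of $\xi$. The next result therefore shows that neither constant can be improved on a set of parameters of positive measure. Its proof reduces the question to Gaussian estimation, where the arguments are classical and go back to Le Cam and Farrell.

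**Proposition 4.1.** *For each $T$, let $\tilde x_T$ be a measurable function of $\xi^1,\dots,\xi^T$ and an independent random seed. For Lebesgue-almost every $\theta$,*

$$\liminf_{T\to\infty}\mathbb P_\theta\big(\sqrt T\,\pi_\theta(\tilde x_T)<s\big)\le\mathbb P\big(\|\Sigma^{1/2}Z\|<s\big)\quad\text{for all } s>0,$$

*and, $\mathbb P_\theta$-almost surely,*

$$\limsup_{T\to\infty}\sqrt{\frac T{2\log\log T}}\ \pi_\theta(\tilde x_T)\ge\sqrt{\lambda_{\max}(\Sigma)}.$$

*Proof.* Put $\hat\theta_T=-\nabla f(\tilde x_T)$, so that $\pi_\theta(\tilde x_T)=\|\hat\theta_T-\theta\|$. The seed and the centered observations are independent of the sample mean $\bar\xi$, and their law does not depend on $\theta$. We may condition on them.

Let $D$ be a ball and let $D_\rho$ be its $\rho$-enlargement. For each value of $\bar\xi$ in $D_\rho$, integrate first over $\theta$. By Anderson's inequality, a centered Gaussian measure of a ball of given radius is largest when the ball is centered at the origin. Bounding the contribution of $\bar\xi\notin D_\rho$ separately, we obtain

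$$\int_D\mathbb P_\theta\big(\sqrt T\|\hat\theta_T-\theta\|<s\big)\,d\theta\le\operatorname{vol}(D_\rho)\,\mathbb P(\|\Sigma^{1/2}Z\|<s)+\operatorname{vol}(D)\,\mathbb P(\|\Sigma^{1/2}Z\|>\rho\sqrt T).$$

Apply Fatou's lemma and let $\rho\to0$. Lebesgue's differentiation theorem gives the first claim for rational $s$. Monotonicity and continuity extend it to all $s$.

For the second claim, draw $\theta$ from the centered Gaussian law with covariance $\Sigma$. Let $v$ be a unit eigenvector for $\lambda=\lambda_{\max}(\Sigma)$. Fix an integer $q\ge2$ and put $T_j=q^j-1$. Given the data up to time $T_j$, the variable $v^T\theta$ is Gaussian with some mean $y_j$ and variance $\lambda q^{-j}$. The increment $y_{j+1}-y_j$ is a centered Gaussian variable, independent of those data, with variance $\lambda q^{-j}(1-1/q)$.

For $0<\kappa<1$, the event

$$|y_{j+1}-v^T\hat\theta_{T_j}|\ge\kappa\sqrt{2\lambda q^{-j}(1-1/q)\log j}$$

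has conditional probability at least $\mathbb P(Z_1\ge\kappa\sqrt{2\log j})$. These numbers are not summable. By the conditional Borel–Cantelli lemma, the event occurs infinitely often.

On the other hand, the ordinary Borel–Cantelli lemma gives $|v^T\theta-y_{j+1}|\le2\sqrt{\lambda q^{-j-1}\log j}$ for large $j$. Since $\log\log T_j\sim\log j$, the upper limit in the statement is almost surely at least

$$\sqrt\lambda\,\big(\kappa\sqrt{1-1/q}-\sqrt{2/q}\big).$$

Let $\kappa\to1$ and $q\to\infty$ along sequences, and apply Fubini's theorem. □

## 5. Concluding remarks

Under A1–A3, the total effort of Algorithm 2.1, measured in gradient evaluations with the final sample, tends to one. The reason is that near-stationary points have function values much closer to a critical value than the size of their residuals. A weak proximal term then keeps the Optimization Phase short, and by (11) it does not amplify the sampling error.

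The results concern Algorithm 2.1, and we do not claim them for the original method of [6]. The powers of $k$ in (4) were chosen to simplify the proofs, and the asymptotic regime may begin only at very large sample sizes. No claim is made about performance with a finite budget. At nonisolated or boundary solutions, (2) and (3) may be strict, and we have not determined the best constant for each such individual problem.
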